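# The Largest $l_1$ Radius Certifiable in Polynomial Time for Rate-Encoded Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A rate-encoded spiking neural network (SNN) with latency $T$ was recently shown to keep its smoothed prediction within $l_1$ radius $\frac{p_a-p_b}{2(T+1)}$, where $p_a,p_b$ are the top two class probabilities. This radius is below $1/(2T)$ however robust the network is. For the same classifier and encoder, we certify the *true* radius, up to any fixed tolerance in the margin. On inputs whose $d$ pixels are bounded away from 0 and 1, the certificate takes polynomial time at all radii up to any constant multiple of

$$R(d,T)=\min\left\{\sqrt{\frac{\log d}{T}}+\frac{\log d}{T},\ \ \frac{1}{\sqrt T}\Big(\frac{\log d}{\log\log d}\Big)^{3/4}\right\}.$$

This range decays as $T^{-1/2}$ and grows with the dimension. Under the randomized Exponential Time Hypothesis, it is optimal for black-box certifiers up to a power of $\log\log d$ when $2\le T\le d^{O(1)}$. If also $T\ge\log d$, it is optimal up to a constant, unconditionally. On arbitrary quantized images we reach every constant multiple of $1/T$, which is optimal when many pixels are saturated.

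## 1 Introduction

Spiking neural networks compute with binary pulses over discrete time, so a static image must first be turned into a spike train. Rate encoding lets a pixel $x_i\in[0,1]$ fire independently with probability $x_i$ in each of $T$ steps. Signed rate encoding (Mukhoty et al., 2025) does the same for $|x_i|$ and attaches the sign of $x_i$.

Averaging the network over these spikes gives a smooth classifier with provable adversarial robustness. Mukhoty et al. (2024) certified the $l_1$ radius $\frac{p_a-p_b}{2T3^{T-1}}$. Anonymous (2027) improved it to $\frac{p_a-p_b}{2(T+1)}$. That paper points out that its radius is at most $0.1$ for $T=4$, although its networks withstand far larger attacks.

A sharper formula in $p_a,p_b$ can close only part of this gap, because a fragile network can have the same class probabilities as a robust one. We therefore let the certifier examine the network further, and ask how large a radius it can certify in polynomial time. This requires minimizing a nonconvex function over a $d$-dimensional ball, so running time matters as well as the number of forward passes.

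**Contributions:**

- We compute the worst margin within radius $r$, to any fixed tolerance, in time $\mathrm{poly}(d,T)\exp\big(O(T\min\{r,r^2\})+\tilde O((r\sqrt T)^{4/3})\big)$ on unsaturated inputs. This certifies the true radius in polynomial time throughout $r=O(R(d,T))$ (Theorem 4, Corollary 5).
- The same algorithm returns a nearly optimal attack. We extend it to saturated pixels and signed rate encoding (Section 3.1).
- We show that both terms of $R(d,T)$ are needed, that saturated pixels are a real obstruction, and that no rule based on class probabilities attains our range (Theorems 7 and 8).

## 2 Background and Related Work

A leaky integrate-and-fire neuron adds its weighted input spikes to a decaying potential, and fires and resets when the potential crosses a threshold. As in the earlier certificates, we use only that the output at step $t$ depends on the first $t$ frames. A *network* is thus any sequence of maps $f_t:\{0,1\}^{d\times t}\to\mathbb P(\mathcal Y)$, $t\in[T]$, into probability vectors on a finite label set $\mathcal Y$.

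For $\mathbf u\in[0,1]^d$, let $P^t_{\mathbf u}$ be the law of $t$ independent frames drawn from $\mathrm{Ber}(\mathbf u)$. Let $P_{\mathbf u}$ be the law of $(t,Z)$, where $t$ is uniform on $[T]$ and $Z\sim P_{\mathbf u}^t$. The smooth classifier is

$$G_T(\mathbf u)=\frac1T\sum_{t=1}^T\mathbb E_{Z\sim P^t_{\mathbf u}}f_t(Z)=\mathbb E_{P_{\mathbf u}}f_t(Z).$$

Fix an input $\mathbf x$ and a label $a$, normally the predicted one.

**Definition 1.** Let $B_r=\{\mathbf u\in[0,1]^d:\|\mathbf u-\mathbf x\|_1\le r\}$. The *margin*, the *worst margin* and the *radius at margin $\eta$* are

$$m(\mathbf u)=G_T(\mathbf u)_a-\max_{b\ne a}G_T(\mathbf u)_b,\qquad M(r)=\min_{\mathbf u\in B_r}m(\mathbf u),\qquad r_\eta=\sup\{r:M(r)>\eta\},$$

with $\sup\emptyset=0$. The true robust radius is $r_0$, and $r_\eta\uparrow r_0$ as $\eta\downarrow0$.

**Theorem 1** (Anonymous, 2027, Theorem 3). *If $a$ is the predicted label and $p_a,p_b$ are the two largest entries of $G_T(\mathbf x)$, then $r_0\ge\frac{p_a-p_b}{2(T+1)}$.*

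For a competing label $b$ we write

$$h(t,Z)=\tfrac12\big(1+f_t(Z)_a-f_t(Z)_b\big)\in[0,1],\qquad \phi(\mathbf u)=\mathbb E_{P_{\mathbf u}}h,$$

so the margin against $b$ is $2\phi-1$. Generating two encodings from common uniform variables gives

$$|\phi(\mathbf u)-\phi(\mathbf v)|\le\tfrac{T+1}2\|\mathbf u-\mathbf v\|_1\le T\|\mathbf u-\mathbf v\|_1.\tag{1}$$

**Computing a certified radius:** A *query* evaluates one $f_t(Z)$ and costs at most one forward pass. Queries, arithmetic operations and random draws each count as one step. As usual in randomized smoothing, a certificate may fail with a prescribed probability $\alpha$. Logarithms are natural.

**Earlier certificates:** Cohen et al. (2019) and Lee et al. (2019) give the best certificates based on class probabilities for Gaussian and for discrete noise. Mohapatra et al. (2020) add derivative information, and Li et al. (2022) add a second sampling distribution. Closest in aim are Ettedgui et al. (2022), who approach the perfect certificate for additive noise using a number of noise distributions exponential in $d$. Liang et al. (2022) certify SNNs by propagating bounds through their layers.

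**Borrowed tools:** Random sparsification in an $l_1$ ball is Maurey's idea (Pisier, 1981). We analyze it with the second-moment method for mixtures (Ingster & Suslina, 2003). Our search uses the algorithm of Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Locating relevant variables through Fourier weight is also central to junta testing (De et al., 2019; Iyer et al., 2021). Saturated pixels are handled by pipage rounding (Ageev & Sviridenko, 2004). The hardness proof uses the quadratic program of Motzkin & Straus (1965).

## 3 Polynomial-Time Certified Robustness for Rate Encoding

Fix $\gamma\in(0,\frac12]$ and $\eta\in(0,1)$. Call $\mathbf x$ *unsaturated* if $\mathbf x\in[\gamma,1-\gamma]^d$. For $r>0$ put

$$\epsilon=\eta/8,\qquad \rho=r\sqrt T,\qquad \bar\rho=2+\rho,\qquad \Lambda=T\min\{r,r^2\}.$$

Constants in $O(\cdot)$ may depend on $\gamma$ and $\eta$. The first key lemma says that some nearly worst perturbation changes few pixels.

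**Lemma 2.** *Let $\mathbf x$ be unsaturated. There are an explicit integer $K=O(\bar\rho^{4/3})$ and an explicit set $D$ of $O(\bar\rho^2)$ reals with the following property. For every network and every $\mathbf u\in B_r$, some $\mathbf v^*\in B_r$ satisfies*

$$\|\mathbf v^*-\mathbf x\|_0\le K,\qquad \mathbf v^*-\mathbf x\in D^d,\tag{2}$$

*and $\phi(\mathbf v^*)\le\phi(\mathbf u)+\epsilon$.*

Trying all supports would take about $d^K$ steps, which is polynomial only for bounded $\rho$. The second key lemma removes $d$ from this count. Put

$$p_*=(\epsilon/2K)^{2K}e^{-2\Lambda/\gamma}.$$

**Lemma 3.** *Let $\mathbf x$ be unsaturated and let $\mathbf v^*\in B_r$ satisfy (2). One trial of the attack in Section 4 takes time $\mathrm{poly}(d,T,1/p_*)$ and records at most $K+1$ points of $B_r$. With probability at least $p_*(4|D|)^{-K}$, one of them satisfies $\phi(\mathbf v)\le\phi(\mathbf v^*)+\epsilon$.*

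The lemmas are proved in Appendices A.1 and A.2. Together they give the main result.

**Theorem 4.** *There is a randomized algorithm that, given an unsaturated $\mathbf x$, a label $a$, a radius $r$ and query access to any network, returns a number $\underline M$ and a point $\hat{\mathbf u}\in B_r$. With probability at least $1-\alpha$,*

$$\underline M\le M(r)\le m(\hat{\mathbf u})\le\underline M+\eta.\tag{3}$$

*Its running time is*

$$\mathrm{poly}\big(d,T,|\mathcal Y|,\log\tfrac1\alpha\big)\cdot\exp\Big(O\big(\Lambda+\bar\rho^{4/3}\log\bar\rho\big)\Big).$$

*Proof.* For each $b\neq a$, run $\lceil(4|D|)^Kp_*^{-1}\log(2/\alpha)\rceil$ trials. Apply the two lemmas to a point and label attaining $M(r)$. With probability at least $1-\alpha/2$, some recorded point has margin at most $M(r)+4\epsilon$.

Estimate the margins of all recorded points by fresh sampling. By Hoeffding's inequality and a union bound, logarithmically many samples per point make every error at most $\epsilon$, with probability at least $1-\alpha/2$. Let $\hat{\mathbf u}$ have the least estimate $\hat m$, and set $\underline M=\hat m-7\epsilon$. Then $\underline M\le M(r)$ and $m(\hat{\mathbf u})\le\underline M+8\epsilon$.

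The time bound follows from $\log(1/p_*)+K\log(4|D|)=O(\Lambda+\bar\rho^{4/3}\log\bar\rho)$. ∎

We certify radius $r$ when $\underline M>0$.

**Corollary 5.** *Fix any constant $c$. For every network and unsaturated input, each radius*

$$r<\min\{r_\eta,\ c\,R(d,T)\}$$

*is certified in polynomial time with probability at least $1-\alpha$. A radius with $M(r)\le0$ is certified with probability at most $\alpha$.*

*Proof.* The first term of $R(d,T)$ gives $\Lambda=O(\log d)$, and the second gives $\bar\rho^{4/3}\log\bar\rho=O(\log d)$. If $r<r_\eta$, then (3) gives $\underline M\ge M(r)-\eta>0$. If $M(r)\le0$, then (3) gives $\underline M\le0$. ∎

By (1), $r_\eta\ge\frac{p_a-p_b-\eta}{T+1}$. So for $c\ge1$ and $\eta\le(p_a-p_b)/2$, the corollary covers every radius of Theorem 1.

### 3.1 Extension to Saturated Pixels and Signed Rate Encoding

Digital images have pixels in $\frac1q\mathbb Z$, typically with $q=255$, and some may equal 0 or 1. Perturbations remain real-valued.

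**Theorem 6.** *Suppose that $s$ pixels of $\mathbf x\in[0,1]^d$ lie outside $[\gamma,1-\gamma]$, and that these are multiples of $1/q$. Then Theorem 4 holds with its running time multiplied by $(2s+1)^{O(qr+(1+rT)^2)}$. In particular, for fixed $q$ and $c$, the time is polynomial at every such input whenever $r\le c/T$.*

The proof is in Appendix A.3.

For signed rate encoding, suppose $\gamma\le|x_i|\le1-\gamma$ and let $\sigma_i=\operatorname{sign}(x_i)$. If $\sigma_iu_i\ge0$, then $\mathrm{sBer}(u_i)=\sigma_i\mathrm{Ber}(\sigma_iu_i)$. Absorbing the signs into the network, Theorem 4 applies to all perturbations that change no sign. When $r\le\gamma$, this is the whole ball. Hence the range $c\sqrt{(\log d)/T}$ also holds for signed encoding once $T\ge(c/\gamma)^2\log d$.

### 3.2 Certified vs. Empirical Robustness

Theorem 4 supplies a certificate and an attack together. On the event (3), every test point with $M(r)>\eta$ is certified. For every test point with $M(r)<-\eta$, the output $\hat{\mathbf u}$ is an adversarial example. Only points with $|M(r)|\le\eta$ can remain undecided.

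## 4 An Adversarial Attack in Input Space

The attack keeps a set $S$ of chosen pixels and a point $\mathbf v$ equal to $\mathbf x$ outside $S$. Let $h_t$ be $h(t,\cdot)$ averaged over the spike trains of $S$, drawn at the rates $\mathbf v$. It is a function of the other trains, which are independent under $P_{\mathbf x}^t$.

We use the Efron–Stein decomposition $h_t=\sum_{A\subseteq[d]\setminus S}h_t^{=A}$ (O'Donnell, 2014, Section 8.3). Here $h_t^{=A}$ depends only on the trains in $A$ and has mean zero in each of them. Functions of this kind for different sets $A$ are orthogonal. The *weight* of $A$ is

$$w(A)=\frac1T\sum_{t=1}^T\|h_t^{=A}\|_2^2,\qquad\text{so that}\quad\sum_Aw(A)\le1.$$

Appendix A.2 builds a sampler that outputs each $A$ with $|A|\le K$ and $w(A)\ge p_*$ with probability at least $w(A)/4$.

**One trial.** Start from $S=\emptyset$ and $\mathbf v=\mathbf x$, and record $\mathbf v$. Repeat at most $K$ times:

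1. Draw $A$ from the sampler for the current $(S,\mathbf v)$. Stop if it fails.
2. For each $i\in A$, add an independent uniform element of $D$ to $v_i$. Add $A$ to $S$.
3. Stop if $\mathbf v\notin B_r$. Otherwise record $\mathbf v$.

Recomputing the weights after each move is what keeps the cost low. Successive sets are disjoint, so each pixel of the target perturbation is paid for only once.

## 5 Optimality of the Radius

A *certifier* receives $\mathbf x,a,r$ and query access to the network, and accepts or abstains. It must accept with probability at most $1/3$ whenever $M(r)\le0$. It *reaches* $R$ if, for all $r\le R$, it accepts with probability at least $2/3$ whenever $M(r)\ge1/4$. With $\eta=1/8$, Theorem 4 reaches $cR(d,T)$ in polynomial time on unsaturated inputs.

The randomized Exponential Time Hypothesis (ETH) implies that 3-SAT with $n$ clauses has no bounded-error algorithm running in time $2^{o(n)}$ (Impagliazzo et al., 2001).

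**Theorem 7.** *Assume randomized ETH. There is an absolute constant $c_1$ with the following property. Let $T=T(d)$ be computable in time $\mathrm{poly}(d)$, with $2\le T\le d^{O(1)}$. No polynomial-time certifier reaches*

$$(\log d)^{3/4}(\log\log d)^{c_1}/\sqrt T$$

*for all large $d$. This holds at $\mathbf x=(\frac12,\dots,\frac12)$ with two labels, even if the network is given as a Boolean circuit.*

The remaining bounds are unconditional.

**Theorem 8.** *Let $\mathbf x\in[0,1]^d$. In (a) and (b), suppose that a certifier making at most $N$ queries accepts some network at radius $r$ with probability at least $2/3$.*

*(a) If $1\le\rho\le\sqrt d/8$, then $N\ge\frac1{27}\exp\big(\frac\rho{64}\min\{\rho,\sqrt T,\sqrt{\log d}\}\big)$.*

*(b) If $s$ pixels equal 0 or 1, then $N\ge\frac13(s/k)^{k/10}$ for every integer $k$ with $110\le k\le\min\{rT,s\}$.*

*(c) If a network has $p_b>0$ and $64\log(9/p_b)\le\rho\le\sqrt d/8$, then some network with the same vector $G_T(\mathbf x)$ has $M(r)<0$.*

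The proofs are in Appendices A.4 and A.5.

For fixed $c\ge1$ and large $d$, part (a) shows that the radius $c\big(\sqrt{(\log d)/T}+(\log d)/T\big)$ needs $d^{c/64}/27$ queries. This matches the first term of $R(d,T)$. Theorem 7 matches the second up to a power of $\log\log d$. By part (c), for fixed $p_b>0$, the range of Corollary 5 exceeds that of every class-probability certificate by an unbounded factor.

For $T\le d^{O(1)}$ the results compare as follows.

| Input and latency | Theorem 1 | Reached in polynomial time | Out of reach |
|---|---|---|---|
| Unsaturated, fixed $T\ge2$ | $O(1)$ | $c\,(\log d/\log\log d)^{3/4}$ | $(\log d)^{3/4}(\log\log d)^{c_1}$ (ETH) |
| Unsaturated, $T\ge\log d$ | $O(1/T)$ | $c\sqrt{(\log d)/T}$ | $\omega\big(\sqrt{(\log d)/T}\big)$ |
| Quantized, $d^{\Omega(1)}$ pixels at 0 or 1 | $O(1/T)$ | $c/T$ | $\omega(1/T)$ |

## 6 Limitations and Future Work

The results are asymptotic, and we report no experiments. The degree of the polynomial grows with $c$, $1/\gamma$ and $1/\eta$, and we do not claim that the algorithm is practical at CIFAR scale. The lower bounds concern general maps $f_t$, the class covered by Theorem 1, so particular architectures may allow more. A power of $\log\log d$ separates our bounds at small latency. We do not determine the optimal range for $T=1$, for intermediate numbers of saturated pixels, or for perturbations that change signs under signed encoding.

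## A Appendix: Robustness Proofs

We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the following identity for a single pixel with rates $v,v'\in[0,1]$ and $\bar v\in(0,1)$:

$$\sum_{z\in\{0,1\}^t}\frac{P^t_v(z)P^t_{v'}(z)}{P^t_{\bar v}(z)}=\Big(1+\frac{(v-\bar v)(v'-\bar v)}{\bar v(1-\bar v)}\Big)^t.\tag{4}$$

It is a direct calculation for $t=1$, and the sum factorizes over time steps.

### A.1 Sparse Perturbations (Lemma 2)

Let $c_0\le\gamma/4$ be a small positive constant, chosen below in terms of $\gamma$ and $\epsilon$. Set

$$\tau=c_0\bar\rho^{-1/3}T^{-1/2},\qquad\tau'=\frac{\epsilon\gamma}{16rT},\qquad K=\Big\lceil\frac r\tau+\frac{4r}\gamma\Big\rceil.$$

Let $D$ consist of the integer multiples of $\tau$ or $\tau'$ in $[-r,r]$. Since $r\le\rho$ and $r^2T=\rho^2$, we have $K=O(\bar\rho^{4/3})$ and $|D|=O(\bar\rho^2)$.

**Large changes.** Call pixel $i$ *large* if $|u_i-x_i|>\gamma/4$, and *small* otherwise. There are at most $4r/\gamma$ large pixels. Round their changes toward zero to multiples of $\tau'$, and call the result $\mathbf u'$. Then $\mathbf u'\in B_r$, and $\phi(\mathbf u')\le\phi(\mathbf u)+\epsilon/4$ by (1). From now on large pixels stay fixed. They contribute a common factor to all the laws below and do not affect any divergence.

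**Small changes.** For small $i$, write $|u_i-x_i|=\tau(n_i+\theta_i)$ with $n_i$ an integer and $\theta_i\in[0,1)$. Put

$$\Theta=\sum_i\theta_i\le r/\tau,\qquad\kappa=\min\{1,2/\sqrt{\epsilon\Theta}\},$$

with $\kappa=1$ if $\Theta=0$. Draw independent $\beta_i\sim\mathrm{Ber}((1-\kappa)\theta_i)$ and set

$$V_i=x_i+\operatorname{sign}(u_i-x_i)\,\tau(n_i+\beta_i).$$

For large $i$ set $V_i=u_i'$. Let $\bar{\mathbf v}=\mathbb E\mathbf V$. For small $i$ we have $V_i\in[\gamma/2,1-\gamma/2]$, so $\bar v_i(1-\bar v_i)\ge\gamma/4$.

If $\sum_i\beta_i\le\Theta$, then $\mathbf V\in B_r$. This always holds when $\kappa=1$. Otherwise, by Chebyshev's inequality, it fails with probability at most $\Theta/(\kappa\Theta)^2=\epsilon/4$. Every outcome in $B_r$ satisfies (2), since each changed small pixel uses at least $\tau$ of the budget.

**Effect of shrinking.** We have $\|\mathbf u'-\bar{\mathbf v}\|_2^2\le\tau^2\kappa^2\Theta\le4\tau^2/\epsilon$. By (4), for every $t\le T$,

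$$1+\chi^2(P^t_{\mathbf u'}\,\|\,P^t_{\bar{\mathbf v}})\le\exp\Big(\frac{16T\tau^2}{\epsilon\gamma}\Big)\le\exp\Big(\frac{16c_0^2}{\epsilon\gamma}\Big).\tag{5}$$

**Effect of rounding.** The mixture $\mathbb EP^t_{\mathbf V}$ is a product over pixels. Let $\mathbf V'$ be an independent copy of $\mathbf V$, and for small $i$ put

$$Y_i=\frac{(V_i-\bar v_i)(V_i'-\bar v_i)}{\bar v_i(1-\bar v_i)}.$$

Then $\mathbb EY_i=0$ and $T|Y_i|\le4c_0^2/\gamma\le1$. Since $\operatorname{Var}V_i\le\tau^2\theta_i$, also $\mathbb EY_i^2\le16\tau^4\theta_i/\gamma^2$. Using (4) and $(1+Y_i)^t\le e^{tY_i}\le1+tY_i+t^2Y_i^2$, we get

$$1+\chi^2(\mathbb EP^t_{\mathbf V}\,\|\,P^t_{\bar{\mathbf v}})=\prod_i\mathbb E(1+Y_i)^t\le\exp\Big(\frac{16T^2\tau^3r}{\gamma^2}\Big)\le\exp\Big(\frac{16c_0^3}{\gamma^2}\Big).\tag{6}$$

The cubic dependence on $\tau$ here is the source of the exponent $4/3$.

Choose $c_0$ so that (5) and (6) each give total variation at most $\epsilon/4$. Then $\mathbb E\phi(\mathbf V)\le\phi(\mathbf u)+3\epsilon/4$. Let $\mathbf v^*$ minimize $\phi$ among the outcomes in $B_r$. As $0\le\phi\le1$,

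$$\phi(\mathbf v^*)\le\mathbb E\phi(\mathbf V)+\Pr[\mathbf V\notin B_r]\le\phi(\mathbf u)+\epsilon.\qquad∎$$

### A.2 Analysis of the Attack (Lemma 3)

**The sampler.** Fix $(S,\mathbf v)$. For $U\subseteq[d]\setminus S$, draw $(t,Z)\sim P_{\mathbf v}$, and obtain $Z'$ by redrawing the trains of $S\cup U$. By orthogonality,

$$\Gamma(U):=\mathbb E[h(t,Z)h(t,Z')]=\sum_{A':\,A'\cap U=\emptyset}w(A').$$

For $A\subseteq J\subseteq[d]\setminus S$, inclusion–exclusion gives

$$w(A;J):=\sum_{A':\,A'\cap J=A}w(A')=\sum_{U\subseteq A}(-1)^{|U|}\,\Gamma\big(U\cup(J\setminus A)\big).$$

If $|A|\le K$, a uniformly random $U\subseteq A$ yields an unbiased two-query estimate of $w(A;J)$, bounded by $2^K$ in absolute value. An average of $O(4^Kp_*^{-2}\log(d/p_*))$ such estimates has error at most $p_*/4$, except with probability $p_*/(12d)$.

Start from $J=\emptyset$ and the list $\{\emptyset\}$. Add the pixels outside $S$ to $J$ one at a time. When adding $i$, replace each listed $A$ by $A$ and $A\cup\{i\}$. Keep the sets of size at most $K$ whose fresh estimate $\hat w$ of $w(\cdot\,;J)$ is at least $3p_*/4$. Fail if more than $2/p_*$ sets are kept. At the end, output each listed $A$ with probability $\hat w(A)/2$, and fail with the remaining probability. Also fail if these probabilities sum to more than 1.

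At most $4d/p_*$ estimates are made, so all are accurate with probability at least $2/3$. Assume this event. Kept sets have $w(A;J)\ge p_*/2$, and these weights sum to at most 1, so the size limit is respected. Kept sets also have $\hat w\le\frac32w$, so the output probabilities sum to at most $3/4$.

If $|A|\le K$ and $w(A)\ge p_*$, then $w(A\cap J;J)\ge p_*$ at every stage. So $A$ survives, with $\hat w(A)\ge\frac34w(A)$. Overall it is output with probability at least $\frac23\cdot\frac38w(A)=w(A)/4$. Since $4^K\le1/p_*$, a trial takes time $\mathrm{poly}(d,T,1/p_*)$.

**A useful set has large weight.** Let $\boldsymbol\delta=\mathbf v^*-\mathbf x$ have support $S^*$. For $i\in S^*$ put

$$\ell_i=e^{2T\delta_i^2/\gamma},\qquad \pi_i=(\epsilon/2K)^2/\ell_i\le1.$$

Since $|\delta_i|\le\min\{1,r\}$, we have $T\|\boldsymbol\delta\|_2^2\le\Lambda$. Hence $\prod_{i\in S^*}\pi_i\ge p_*$.

Suppose that $S\subseteq S^*$, that $\mathbf v$ agrees with $\mathbf v^*$ on $S$, and that $\phi(\mathbf v)>\phi(\mathbf v^*)+\epsilon$. We claim that some nonempty $A\subseteq S^*\setminus S$ satisfies

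$$w(A)\ge\prod_{i\in A}\pi_i.\tag{7}$$

Let $L_{i,t}=P^t_{v^*_i}/P^t_{x_i}$ be the likelihood ratio of train $i$. Under $P_{\mathbf x}^t$ it has mean 1. By (4) and $x_i(1-x_i)\ge\gamma/2$, we have $\|L_{i,t}-1\|_2^2\le\ell_i$. Expanding $\prod_{i\in S^*\setminus S}(1+(L_{i,t}-1))$ and using orthogonality,

$$\phi(\mathbf v^*)-\phi(\mathbf v)=\sum_{\emptyset\ne A\subseteq S^*\setminus S}\ \frac1T\sum_{t=1}^T\Big\langle h_t^{=A},\prod_{i\in A}(L_{i,t}-1)\Big\rangle.$$

By Cauchy–Schwarz, the term for $A$ has absolute value at most $\big(w(A)\prod_{i\in A}\ell_i\big)^{1/2}$. If (7) failed for every $A$, the whole sum would have absolute value at most

$$\sum_{\emptyset\ne A\subseteq S^*}(\epsilon/2K)^{|A|}\le e^{\epsilon/2}-1\le\epsilon.$$

This contradiction proves the claim.

**Following the sets.** Starting from $S=\emptyset$, apply the claim repeatedly, each time setting the pixels of $A$ to their values in $\mathbf v^*$. This defines a fixed sequence of disjoint nonempty sets $A_1,\dots,A_n\subseteq S^*$, with $0\le n\le K$. It ends at a point with $\phi(\mathbf v)\le\phi(\mathbf v^*)+\epsilon$, and all intermediate points lie in $B_r$.

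Each $A_j$ has weight at least $p_*$ at its own stage, so the sampler's guarantee applies. A trial follows the whole sequence with probability at least

$$\prod_{j=1}^n\Big(\frac14|D|^{-|A_j|}\prod_{i\in A_j}\pi_i\Big)\ge p_*(4|D|)^{-K}.\qquad∎$$

### A.3 Saturated Pixels (Theorem 6)

Let $E$ be the set of $s$ exceptional pixels. Let $n$ be the least multiple of $q$ with $n\ge T(2Tr+1)/\epsilon$. We first show that the $E$-coordinates of any $\mathbf u\in B_r$ can be moved to $\frac1n\mathbb Z$, staying in $B_r$ and increasing $\phi$ by at most $\epsilon$.

For $i\in E$, choose a grid interval $[l_i,l_i+\frac1n]\subseteq[0,1]$ containing $u_i$. Since $x_i$ is a grid point, $|v_i-x_i|$ is affine on this interval, with slope $\pm1$. Define

$$\tilde\phi(\mathbf v)=\phi(\mathbf v)+2T^2\sum_{i\in E}(v_i-l_i)\big(l_i+\tfrac1n-v_i\big).$$

At $\mathbf v=\mathbf u$, one factor of each product is at most $|u_i-x_i|$ and the other is at most $1/n$. So $\tilde\phi(\mathbf u)\le\phi(\mathbf u)+2T^2r/n$.

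If each spike is given its own rate, the expectation of $h(t,\cdot)$ is multilinear, with mixed second derivatives in $[-2,2]$. A direction $\mathbf e_i\pm\mathbf e_j$ moves at most $2T$ rates, so the second derivative of $\phi$ along it is at most $8T^2$. The added sum contributes $-8T^2$. Thus $\tilde\phi$ is concave in these directions.

While two coordinates in $E$ are interior to their intervals, move along the direction that preserves $\|\mathbf v-\mathbf x\|_1$, to the endpoint with smaller $\tilde\phi$. Each move puts another coordinate on the grid. Round the last interior coordinate, if any, toward $x_i$, at cost at most $T/n$. Since $\phi\le\tilde\phi$ on the cell, the total increase in $\phi$ is at most $T(2Tr+1)/n\le\epsilon$.

There are at most $(2s+1)^{rn}$ grid assignments to $E$ within the budget. For each, run Theorem 4 on the other pixels with the remaining budget and tolerance $\eta/2$, dividing $\alpha$ among the runs. If no pixels or no budget remain, just estimate the margin.

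In every query, draw the trains of $E$ afresh at their assigned rates. All estimates in Theorem 4 are averages of single outputs, or of products of outputs from separate queries. They therefore stay bounded, and are unbiased for the network averaged over those trains.

Return the least lower bound minus $2\epsilon$, together with the point from that run. Since $\eta/2+2\epsilon\le\eta$, this satisfies (3). Finally, $rn=O(qr+(1+rT)^2)$. ∎

### A.4 Computational Hardness (Theorem 7)

We use two known results.

1. *Quasi-linear PCPs* (Dinur, 2007), followed by the standard linear-size reductions to bounded-occurrence 3-SAT and to independent set (Papadimitriou & Yannakakis, 1991). There are constants $\Delta,c_2\ge1$ and $\zeta\in(0,1]$ for which the following holds. A 3-CNF formula with $n$ clauses, $n$ large, can be mapped in polynomial time to a graph of maximum degree at most $\Delta$ on $k=3j$ vertices, with $n\le k\le n\log^{c_2}n$. Its independence number is at least $j$ if the formula is satisfiable, and at most $j/(1+\zeta)$ otherwise.

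2. *Motzkin & Straus (1965).* Let $H$ be the adjacency matrix of a graph with independence number $\iota$, and put $Q(\boldsymbol\xi)=\boldsymbol\xi^\top(I+H)\boldsymbol\xi$. Then $Q(\boldsymbol\xi)\ge\|\boldsymbol\xi\|_1^2/\iota$ for all $\boldsymbol\xi\ge0$.

**The network.** Given a formula, build the graph and put

$$d=2^{\lceil n/\log n\rceil},\qquad t_0=\max\{2,\lceil T/2\rceil\},\qquad y=\lceil\log k\rceil.$$

Choose a rational $r$ with $\rho_0:=r\sqrt{t_0}\in[k^{3/4}y^2,\,2k^{3/4}y^2]$. For large $n$ we have $k\le d$ and $\rho_0\le j/2$. Identify the first $k$ pixels with the vertices. From the first $t_0$ frames compute

$$X_i=\frac1{\sqrt{t_0}}\sum_{t\le t_0}\Big(z_{i,t}-\frac12\Big),\qquad
\Psi=\frac{t_0}{t_0-1}\sum_{i\le k}\Big(X_i^2-\frac14\Big)+\mathbf X^\top H\mathbf X+6y\Delta\Big(\rho_0-\sum_{i\le k}X_i\Big).$$

For $t<t_0$, let $f_t=(\frac12,\frac12)$. For $t\ge t_0$, which covers at least half the steps, output label $b$ if

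$$\max_{i\le k}|X_i|\le2y\qquad\text{and}\qquad\Psi\le(1+\zeta/2)\rho_0^2/j,\tag{8}$$

and label $a$ otherwise. These comparisons take place in $\mathbb Q(\sqrt{t_0})$, so a circuit for the network can be built in time $\mathrm{poly}(d)$.

**Moments.** For $\mathbf u\in B_r$, put $\xi_i=\sqrt{t_0}(u_i-\frac12)$ for $i\le k$. Then $\|\boldsymbol\xi\|_1\le\rho_0$. The $X_i$ are independent, with

$$\mathbb EX_i=\xi_i,\qquad\mathbb EX_i^2=\tfrac14+\big(1-\tfrac1{t_0}\big)\xi_i^2,\qquad\Pr[|X_i-\xi_i|\ge z]\le2e^{-2z^2}.$$

Therefore

$$\mathbb E\Psi=Q(\boldsymbol\xi)+6y\Delta\Big(\rho_0-\sum_i\xi_i\Big).$$

Suppose $\|\boldsymbol\xi\|_\infty\le3y$. Up to an additive constant, $\Psi$ is a sum of $O(k)$ vertex and edge terms. Each has second moment $O(y^4)$ and shares a pixel with $O(1)$ others. So $\operatorname{Var}\Psi=O(ky^4)$. Since $\rho_0^2/j\ge3\sqrt k\,y^4$, Chebyshev's inequality gives

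$$\Pr\big[|\Psi-\mathbb E\Psi|\ge\zeta\rho_0^2/(2j)\big]=O(y^{-4}).\tag{9}$$

**Satisfiable formula.** Add $r/j\le\frac12$ to each pixel of an independent set of size $j$. Then $\|\boldsymbol\xi\|_\infty\le1$ and $\mathbb E\Psi=\rho_0^2/j$. By (9) and a union bound over pixels, (8) holds with probability $1-o(1)$. Hence $M(r)<0$.

**Unsatisfiable formula.** Take any $\mathbf u\in B_r$. If some $|\xi_i|>3y$, the first condition in (8) holds with probability at most $2e^{-2y^2}$.

Otherwise split $\boldsymbol\xi=\boldsymbol\xi^+-\boldsymbol\xi^-$ into positive and negative parts, with $l_1$ norms $\mu_+,\mu_-\le\rho_0$. We have $Q(\boldsymbol\xi^-)\ge0$ and $(\boldsymbol\xi^+)^\top(I+H)\boldsymbol\xi^-\le3y\Delta\mu_-$. The Motzkin–Straus inequality gives

$$\mathbb E\Psi\ge(1+\zeta)\frac{\mu_+^2}j-6y\Delta\mu_-+6y\Delta(\rho_0-\mu_++\mu_-)\ge(1+\zeta)\frac{\rho_0^2}j.$$

The last step uses $\mu_+^2\ge\rho_0^2-2\rho_0(\rho_0-\mu_+)$ and $2(1+\zeta)\rho_0/j\le6y\Delta$. By (9), condition (8) has probability $o(1)$, uniformly in $\mathbf u$. Hence $M(r)\ge\frac12-o(1)\ge\frac14$.

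**Conclusion.** We have $r\sqrt T\le\sqrt2\rho_0=O(n^{3/4}\log^{3c_2/4+2}n)$ and $\log d=\Theta(n/\log n)$. With $c_1=c_2+3$, the radius $r$ is below the bound of the theorem for large $n$. A polynomial-time certifier reaching that bound would decide the formula in time $\mathrm{poly}(d)=2^{o(n)}$. ∎

### A.5 Unconditional Bounds (Theorem 8)

Call a set $\mathcal A$ of pairs $(t,Z)$ *critical* if $P_{\mathbf u}(\mathcal A)\ge2/3$ for some $\mathbf u\in B_r$. A network that outputs a fixed label $b\ne a$ on a critical set has $M(r)<0$.

On the accepted network, the certifier must query each critical set with probability at least $1/3$. Otherwise we could change the network to $b$ on that set, and it would still be accepted with probability above $1/3$.

**(a)** Put $\lambda=\min\{\rho,\sqrt T,\sqrt{\log d}\}\ge1$ and $k=\lfloor\rho/\lambda\rfloor\ge\rho/(2\lambda)$. Take $k$ disjoint blocks of $n=\lfloor d/k\rfloor\ge4\sqrt d$ pixels. At most $2^kn^{k/2}$ words of $[n]^k$ differ from a given word in fewer than $k/2$ places. Greedy selection therefore gives at least

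$$(n/4)^{k/2}\ge d^{k/4}\ge e^{\rho\lambda/8}$$

words at pairwise distance at least $k/2$. Keep $J=\lceil e^{\rho\lambda/64}/9\rceil$ of them.

Each word selects one pixel per block. Move these pixels by $\lambda/(2\sqrt T)\le\frac12$ toward the farther endpoint of $[0,1]$. This gives points $\mathbf u_1,\dots,\mathbf u_J\in B_r$ with pairwise squared $l_2$ distances at least $k\lambda^2/(4T)\ge\rho\lambda/(8T)$.

The Bhattacharyya coefficient $\sum_z\sqrt{P(z)P'(z)}$ of $\mathrm{Ber}(v)$ and $\mathrm{Ber}(v')$ is at most $\sqrt{1-(v-v')^2}\le e^{-(v-v')^2/2}$, and it multiplies over independent spikes. For $t\ge T/4$, any two of the laws $P_{\mathbf u_j}^t$ thus have coefficient at most $e^{-\rho\lambda/64}$.

Partition the pairs $(t,Z)$ into sets $\mathcal A_1,\dots,\mathcal A_J$ by maximum likelihood. For $t\ge T/4$, the probability under $P^t_{\mathbf u_j}$ of missing $\mathcal A_j$ is at most $(J-1)e^{-\rho\lambda/64}\le1/9$. So $P_{\mathbf u_j}(\mathcal A_j)\ge\frac34\cdot\frac89=\frac23$. These are $J$ disjoint critical sets, which forces $N\ge J/3$.

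**(b)** Choose a uniformly random $k$-subset $U$ of the saturated pixels, and move each of its pixels inward by $1/T$. Call a saturated pixel *active* if its train differs from its constant clean train. Let $\mathcal A_U$ be the event that at least $k/10$ saturated pixels are active and all active ones lie in $U$.

For $t\ge T/4$, the pixels of $U$ are independently active with probability at least $1-e^{-1/4}>1/5$. By Hoeffding's inequality, $\mathcal A_U$ then has probability at least $1-e^{-k/50}\ge8/9$. So every $\mathcal A_U$ is critical.

A fixed query lies in $\mathcal A_U$ with probability at most $(k/s)^{k/10}$ over $U$. Averaging over $U$ gives $N(k/s)^{k/10}\ge1/3$.

**(c)** The construction in (a) now has $J\ge1/p_b$. So some critical set $\mathcal A_j$ has $\pi:=P_{\mathbf x}(\mathcal A_j)\le p_b\le\frac12$. Define a network that outputs $\mathbf e_b$ on $\mathcal A_j$, and the probability vector $(G_T(\mathbf x)-\pi\mathbf e_b)/(1-\pi)$ elsewhere. It has the same class probabilities at $\mathbf x$, and $M(r)<0$. ∎
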